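\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\f}{\mathrm{f}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rk}{rk}

\begin{document}
\title{Connectedness Characterizes Plug-and-Play Synchronization on Periodic Trajectories by Distributed Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when distributed model predictive control (MPC) with periodic artificial references can make heterogeneous, constrained nonlinear agents agree on a trajectory from a nonconvex set, using one design for all networks.
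We consider finitely many agent types, compact semialgebraic task and reference sets, the latter connected, standard terminal ingredients, and no coupling constraints.
The cooperation objective is a sum of shift-invariant link costs that vanish exactly on the solutions, and the MPC problem is solved globally.
We prove that a single design achieves the task on every connected graph, from every feasible initial condition, if and only if every group of agent types has a nonempty, connected set of common solutions.
The key is a link cost for which steps of size $\rho$ reduce the objective by a fraction of order $\rho^2$, whatever the network.
The resulting closed loop converges to one periodic solution for every prediction horizon.
On graphs of bounded degree, the cost per agent decays at a rate independent of the number $m$ of agents, and exponential convergence sets in after $O(m^\kappa)$ steps, where $\kappa>0$ can be made arbitrarily small by design.
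\end{abstract}

\section{Introduction}
Many cooperative tasks ask a team of agents to agree on a motion, such as a holding pattern, a gait, or a waveform.
Model predictive control (MPC) with artificial references~\cite{Limon2008,JK2020} suits such tasks, since each agent can track a feasible periodic reference while it negotiates this reference with its neighbours.
Building on~\cite{MK2024}, K\"ohler, M\"uller, and Allg\"ower~\cite{KMA} turned this idea into a general distributed scheme for heterogeneous nonlinear agents.
In their scheme, the final trajectory is left open and results from minimizing a cooperation objective function, and the local ingredients survive a change of the network.
Moreover, the objective is invariant under time shifts, so the agents need no common origin of time, a property also emphasized in~\cite{Han2026}.

The guarantee in~\cite{KMA} rests on a descent condition~\cite[Assm.~7]{KMA}, which is established there for convex objectives on convex reference sets.
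The protocols in~\cite{Han2026} also rely on convex sets.
However, convexity excludes the tasks for which periodic references matter most.
Suppose that a periodic trajectory minimizes a convex, shift-invariant function on a convex, shift-invariant set.
Then the average of all its time shifts is a minimizer too, and this average is constant.
Hence, \emph{a task that forbids standing still cannot be encoded in this way}.
Solving the MPC problem globally does not remove the difficulty.
In a large network, moving many references can cost more than all that is gained on a few disagreeing links.
This raises the question of which nonconvex tasks admit one design that works on every network.

The closest earlier work concerns consensus of integrators on manifolds~\cite{SS2009}.
Quadratic disagreement costs have no spurious local minima on any connected graph for spheres of dimension at least two and for many Stiefel manifolds~\cite{MTG2018,McRae2024}; see~\cite{CRMB2024} for other interactions.
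They fail on long rings whenever the manifold is not simply connected~\cite{Markdahl2021}, and also on some simply connected surfaces~\cite{Markdahl2021b}.
For the circle and for $SO(3)$, almost global convergence is recovered by reshaped costs that are tuned to the network~\cite{SScircle,Tron2012}.
Gossip and auxiliary estimators~\cite{SScircle} are alternatives, but they do not supply an objective function for MPC.
None of these results covers agents whose reference sets differ and have boundaries and singularities, as is typical under constraints.

This paper answers the question for synchronization tasks, in which all outputs must approach one common trajectory from a given set.
We assume finitely many agent types, compact semialgebraic task and reference sets, connected reference sets, and standard terminal ingredients.
As in~\cite{KMA}, the MPC problem is solved globally and the objective vanishes exactly on the solutions.
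Unlike~\cite{KMA}, we do not consider coupling constraints.
In this setting, our contributions are the following.
\begin{itemize}
\item A design that works on all networks, from all feasible initial conditions, exists if and only if the common solutions of every group of agent types form a nonempty, connected set (Theorem~\ref{thm:main}).
\item Under this condition, we construct shift-invariant link costs that satisfy a descent inequality whose constants do not depend on the network (Theorem~\ref{thm:descent}).
\item With tracking costs of any order $\omega>2$, the closed loop converges to a single periodic solution, and every solution is stable. For bounded degree, the cost per agent decays at a rate independent of the number of agents (Theorem~\ref{thm:rate}).
\item Quadratic tracking costs suffice for convergence if the links carry generic weights (Theorem~\ref{thm:quadratic}). In contrast, smooth link costs fail whenever all solutions contain a fixed harmonic (Proposition~\ref{prop:smooth}).
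\end{itemize}

Several known ideas enter the construction.
We extend a discrete cost through level sets and round all agents with shared randomness, as in~\cite{Lovasz1983,KT2002}.
The discrete cost is reshaped in the spirit of~\cite{Tron2012}.
Contracting pairs by a common random map is the mechanism of synchronization by noise~\cite{Baxendale1991}.
Finally, tracking costs of order above two let the MPC leave saddle points, as cubic regularization does in optimization~\cite{NP2006}.

\subsection{Notation}
The Euclidean norm is $\|\cdot\|$, and $\#\A$ is the cardinality of a set $\A$.
We fix a period $T$ and identify a $T$-periodic trajectory in $\R^p$ with $y=(y[0],\dots,y[T-1])\in\R^{pT}$.
The \emph{shift} $S$ is the isometry given by $(Sy)[\tau]=y[(\tau+1)\bmod T]$.
It acts componentwise on tuples of trajectories.
Probability and expectation are $\Prob$ and $\E$.

\section{Multi-agent system}
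Let $\A$ be a finite set of agent types.
An agent of type $\alpha\in\A$ has the dynamics and constraints
\begin{equation*}
x(t+1)=f_\alpha(x(t),u(t)),\qquad (x(t),u(t))\in Z_\alpha,
\end{equation*}
and the output $h_\alpha(x,u)\in\R^p$, where $f_\alpha$ and $h_\alpha$ are continuous and $Z_\alpha$ is compact.
It chooses its periodic output references from a set $\Y_\alpha\subset\R^{pT}$.
The cooperative task is described by a set $\M\subset\R^{pT}$ of acceptable common trajectories.

\begin{assum}\label{as:sets}
The sets $\M$ and $\Y_\alpha$ are compact, semialgebraic, and invariant under $S$.
Each $\Y_\alpha$ is nonempty and connected.
\end{assum}

No convexity or smoothness is required.
The proofs also apply to sets definable in one o-minimal structure~\cite{Dries1998}, which allows, e.g., trigonometric functions of bounded arguments.
As in~\cite[Assm.~2]{KMA}, each output reference determines a state and an input.

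\begin{assum}\label{as:ref}
There are Lipschitz maps $r_\alpha=(r^x_\alpha,r^u_\alpha):\Y_\alpha\to Z_\alpha$ with $f_\alpha(r_\alpha(y))=r^x_\alpha(Sy)$ and $h_\alpha(r_\alpha(y))=y[0]$ for all $y\in\Y_\alpha$.
\end{assum}

For a nonempty group of types $\B\subseteq\A$, the set of common solutions is
\begin{equation*}
\M_\B=\M\cap\bigcap_{\alpha\in\B}\Y_\alpha .
\end{equation*}
A \emph{network} is a connected undirected graph with $m\ge2$ agents and link set $\mathcal{E}$, together with a type $\alpha_i$ for each agent $i$.
We write the index $i$ in place of $\alpha_i$.
If $\B$ is the set of types present, we define
\begin{equation*}
\Y=\prod_{i=1}^m\Y_i,\qquad \Y^{\mathrm c}=\{(y,\dots,y)\mid y\in\M_\B\}.
\end{equation*}

\begin{defn}
Let $Y_i(t)\in\R^{pT}$ collect the outputs of agent $i$ at the times $t,\dots,t+T-1$.
The task is \emph{achieved} if $\Y^{\mathrm c}\ne\emptyset$ and the distance from $(Y_1(t),\dots,Y_m(t))$ to $\Y^{\mathrm c}$ tends to zero.
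\end{defn}

\section{Distributed MPC for cooperation}
\subsection{Distributed MPC scheme}
We use the scheme of~\cite{KMA}, with ingredients that are fixed before the network is known.

\begin{defn}\label{def:design}
A \emph{plug-and-play design} consists of a horizon $N\ge1$ and the following data for all $\alpha,\beta\in\A$.
All costs are continuous and nonnegative.
\begin{enumerate}
\item A stage cost $\ell_\alpha$ on $Z_\alpha\times\Y_\alpha$ with $\ell_\alpha(x,u,y)=0$ if and only if $(x,u)=r_\alpha(y)$.
\item A compact terminal set $\mathcal{X}^\f_\alpha$ of pairs $(x,y)$ with $y\in\Y_\alpha$, and a terminal cost $V^\f_\alpha$ on it. Every pair $(r^x_\alpha(y),y)$ lies in $\mathcal{X}^\f_\alpha$ and has terminal cost zero. For each $(x,y)\in\mathcal{X}^\f_\alpha$ there is $u$ such that $(x,u)\in Z_\alpha$, $(f_\alpha(x,u),Sy)\in\mathcal{X}^\f_\alpha$, and
\begin{equation}\label{eq:terminal}
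V^\f_\alpha(f_\alpha(x,u),Sy)+\ell_\alpha(x,u,y)\le V^\f_\alpha(x,y).
\end{equation}
\item A penalty $V^\Delta_\alpha$ on $\Y_\alpha\times\Y_\alpha$ that vanishes exactly on the diagonal.
\item A \emph{link cost} $\phi_{\alpha\beta}$ on $\Y_\alpha\times\Y_\beta$ with $\phi_{\alpha\beta}(y,y')=\phi_{\beta\alpha}(y',y)=\phi_{\alpha\beta}(Sy,Sy')$ that vanishes if and only if $y=y'\in\M$.
\end{enumerate}
\end{defn}

On a network, the cooperation objective function is
\begin{equation*}
W(y)=\sum_{\{i,j\}\in\mathcal{E}}\phi_{ij}(y_i,y_j),\qquad y\in\Y .
\end{equation*}
It is shift-invariant, and its zero set is $\Y^{\mathrm c}$.
Given states $x_i$ and previous references $y^\pr\in\Y$, the agents solve
\begin{equation}\label{eq:mpc}
\J=\min_{u,\;y\in\Y}\ \sum_{i=1}^m\big(J_i^{\mathrm{tr}}+V_i^\Delta(y_i,y_i^\pr)\big)+W(y),
\end{equation}
where
\begin{equation*}
J_i^{\mathrm{tr}}=\sum_{k=0}^{N-1}\ell_i(x_{i,k},u_{i,k},S^ky_i)+V_i^\f(x_{i,N},S^Ny_i),
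\end{equation*}
subject to $x_{i,0}=x_i$, $x_{i,k+1}=f_i(x_{i,k},u_{i,k})$, $(x_{i,k},u_{i,k})\in Z_i$, and $(x_{i,N},S^Ny_i)\in\mathcal{X}_i^\f$.
If the problem is feasible, a minimizer exists by compactness.

At time $t$, any global minimizer may be chosen.
We denote its references by $y^0(t)$ and its value by $\J(t)$.
Agent $i$ applies $u_i(t)=u_{i,0}$, and $y^\pr(t+1)=Sy^0(t)$.
A \emph{feasible initial condition} consists of states for which~\eqref{eq:mpc} is feasible and an arbitrary $y^\pr(0)\in\Y$.
We define $\Lambda(t)=\sum_i\Lambda_i(t)$ with
\begin{equation*}
\Lambda_i(t)=\ell_i(x_i(t),u_i(t),y_i^0(t))+V_i^\Delta(y_i^0(t),y_i^\pr(t)).
\end{equation*}
It is convenient to remove the shift by setting $z(t)=S^{-t}y^0(t)$ and $z(-1)=y^\pr(0)$.
Then $W(z(t))=W(y^0(t))$ and
\begin{equation}\label{eq:z}
\|z_i(t)-z_i(t-1)\|=\|y_i^0(t)-y_i^\pr(t)\|,\qquad t\ge0 .
\end{equation}
The following facts are standard, cf.~\cite{KMA}.

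\begin{lem}\label{lem:basic}
Let Assumptions~\ref{as:sets} and~\ref{as:ref} hold.
From every feasible initial condition, problem~\eqref{eq:mpc} stays feasible, the constraints hold, and
\begin{equation}\label{eq:decrease}
\J(t+1)\le\J(t)-\Lambda(t).
\end{equation}
The task is achieved if and only if $W(y^0(t))\to0$.
If $x_i(0)=r^x_i(y_i^\pr(0))$ for all $i$, then the initial condition is feasible and $\J(0)\le W(y^\pr(0))$.
\end{lem}
\begin{IEEEproof}
At time $t+1$, take the references $Sy^0(t)$, shift the optimal inputs, and append the input from~\eqref{eq:terminal}.
This candidate is feasible, has zero penalty, and leaves $W$ unchanged, which gives~\eqref{eq:decrease}.
Hence $\Lambda(t)\to0$.
By compactness, $(x_i(t),u_i(t))-r_i(y_i^0(t))\to0$ and $y_i^0(t+1)-Sy_i^0(t)\to0$, so $Y_i(t)-y_i^0(t)\to0$.
The second claim follows because $W$ is continuous on the compact set $\Y$ with zero set $\Y^{\mathrm c}$.
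For the last claim, let each agent follow $y_i^\pr(0)$ exactly.
\end{IEEEproof}

To construct a design, we need the usual terminal ingredients for a quadratic stage cost.
See~\cite{JK2020,JK2020b} for sufficient conditions and their computation.

\begin{assum}\label{as:term}
For $\bar\ell_\alpha(x,u,y)=\|(x,u)-r_\alpha(y)\|^2$, there are terminal sets $\mathcal{X}^\f_\alpha$ and costs $\bar V^\f_\alpha$ as in Definition~\ref{def:design}, and constants $c_{\mathrm b},c_\f>0$, such that $\|x-r^x_\alpha(y)\|\le c_{\mathrm b}$ implies $(x,y)\in\mathcal{X}^\f_\alpha$ and $\bar V^\f_\alpha(x,y)\le c_\f\|x-r^x_\alpha(y)\|^2$.
\end{assum}

\subsection{Characterization of achievable tasks}
We can now state the main result.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:sets}--\ref{as:term} hold. The following are equivalent.
\begin{enumerate}
\item[(a)] $\M_\B$ is nonempty and connected for every nonempty $\B\subseteq\A$.
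\item[(b)] There are link costs such that, on every network, every local minimizer of $W$ on $\Y$ lies in $\Y^{\mathrm c}$.
\item[(c)] There is a plug-and-play design whose closed loop achieves the task on every network and from every feasible initial condition.
\end{enumerate}
\end{thm}

Sections~\ref{sec:design} and~\ref{sec:closed} show that (a) implies (b) and (c).
The proof is completed in Section~\ref{sec:nec}.

\section{Design of the link costs}\label{sec:design}
Throughout this section, Assumption~\ref{as:sets} and condition (a) hold.
We triangulate the reference sets, define a cost on the vertices, and extend it concavely.

\subsection{References as step functions}
For a finite partially ordered set $P$, let $\Sigma(P)$ be the set of probability vectors on $P$ whose support is a chain.
We call two distinct elements \emph{neighbours} if they are comparable.
For $P'\subseteq P$, the set $\Sigma(P')$ is connected if and only if $P'$ is connected as a graph under this relation.
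Moreover, $\Sigma(P')\cap\Sigma(P'')=\Sigma(P'\cap P'')$.

\begin{lem}\label{lem:tri}
There are a finite partially ordered set $P$, subsets $P_\alpha,P_\M\subseteq P$, and a homeomorphism $y\mapsto v_y$ from $\mathcal{U}=\M\cup\bigcup_\alpha\Y_\alpha$ onto $\Sigma(P)$ with the following properties.
It maps $\Y_\alpha$ onto $\Sigma(P_\alpha)$ and $\M$ onto $\Sigma(P_\M)$.
The shift acts on $\Sigma(P)$ through an order automorphism of $P$.
Finally, there is $L>0$ with
\begin{equation}\label{eq:lip}
\|y-y'\|\le L\|v_y-v_{y'}\|_1,\qquad y,y'\in\mathcal{U}.
\end{equation}
\end{lem}

We derive this from a known triangulation theorem in the appendix.
The \emph{level function} of $y$ is the nondecreasing, right-continuous step function $q_y:[0,1)\to P$ that takes each value $a$ on an interval of length $v_y(a)$.
Every such step function with values in $P_\alpha$ is the level function of exactly one $y\in\Y_\alpha$.
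Let $\delta(y,y')$ be the measure of the set where $q_y\ne q_{y'}$.
This is a metric, and~\eqref{eq:lip} gives
\begin{equation}\label{eq:delta}
\|y-y'\|\le2L\,\delta(y,y').
\end{equation}

\subsection{A cost on the vertices}
Let $P_*=P_\M\cap\bigcap_{\alpha\in\A}P_\alpha$.
For $a\in P_\M\cap P_\alpha$, let $C(a)$ be the intersection of $P_\M$ with all sets $P_\beta$ that contain $a$.
By (a), the sets $P_*$ and $C(a)\supseteq P_*$ are nonempty and connected.

An \emph{$\alpha$-step} leads from $a\in P_\alpha$ to a neighbour, which must lie in $C(a)$ if $a\in P_\M$, and in $P_\alpha$ otherwise.
Let $H_\alpha(a)$ be the least number of $\alpha$-steps from $a$ to $P_*$.
For $a\in P_\M$, this number is the same for all types $\alpha$ with $a\in P_\alpha$.

To see that $H_\alpha$ is finite, first let $a\in P_\M$ and use induction on $\#C(a)$.
Follow a path in $C(a)$ from $a$ to $P_*$.
Each element $b$ of it satisfies $C(b)\subseteq C(a)$.
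The path consists of $\alpha$-steps as long as equality holds, and the induction hypothesis applies at the first strict inclusion.
If $a\notin P_\M$, follow a path in the connected set $P_\alpha$ until it first meets $P_\M$.

We call $(a,b)\in P_\alpha\times P_\beta$ \emph{good} if $a=b\in P_\M$, and \emph{bad} otherwise.
Set
\begin{equation*}
\nu=\#P,\qquad\theta=\frac1{2\nu},\qquad\gamma=\frac{\theta^\nu}{\nu\,\#\A}.
\end{equation*}
Let $D_{\alpha\beta}=0$ on good pairs, and on bad pairs let
\begin{equation}\label{eq:D}
D_{\alpha\beta}(a,b)=H_\alpha(a)+H_\beta(b)+1-\theta^{\dist(a,b)}.
\end{equation}
Here, $\dist$ is the graph distance within $P_*$, and the last term is zero unless $a,b\in P_*$.
The function $D_{\alpha\beta}$ is shift-invariant.
On bad pairs, $\frac12\le D_{\alpha\beta}\le\bar D$ for a constant $\bar D$.

\begin{lem}\label{lem:vertex}
There is a random family of maps $\chi_\alpha:P_\alpha\to P_\alpha$, $\alpha\in\A$, with the following properties.
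\begin{enumerate}
\item For each outcome there are comparable $c,c'\in P$ such that every $\chi_\alpha$ is either the identity, or sends $c$ to $c'$ and fixes all other elements.
\item If $(a,b)\in P_\alpha\times P_\beta$ is good, so is $(\chi_\alpha(a),\chi_\beta(b))$.
\item If $(a,b)\in P_\alpha\times P_\beta$ is bad, then
\begin{equation*}
\E\,D_{\alpha\beta}(\chi_\alpha(a),\chi_\beta(b))\le D_{\alpha\beta}(a,b)-\gamma .
\end{equation*}
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Draw $(\alpha_0,c)$ uniformly from $\A\times P$.
If $c\notin P_{\alpha_0}$ or $P_*=\{c\}$, all maps are the identity.
Otherwise, choose $c'$ as follows.
If $c\notin P_*$, let $c'$ be the end of an $\alpha_0$-step that lowers $H_{\alpha_0}$ by one.
If $c\in P_*$, draw $c'$ uniformly from the neighbours of $c$ in $P_*$.
If $c\in P_\M$, put $\chi_\alpha(c)=c'$ for all $\alpha$ with $c\in P_\alpha$.
If $c\notin P_\M$, do so only for $\alpha=\alpha_0$.
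Since $c'\in C(c)$ whenever $c\in P_\M$, the maps are well defined, and 1) and 2) hold.

Fix a bad pair $(a,b)$ and a draw $(\alpha_0,c)$ that moves at least one entry, say $a=c$.
There are three cases.

If $a\notin P_*$, the old cost equals $H_\alpha(a)+H_\beta(b)+1$.
Each entry that moves lowers its value of $H$ by one, so the cost drops by at least one.

If $a\in P_*$ and $b\notin P_*$, the cost does not change.

If $a,b\in P_*$, then $k=\dist(a,b)\ge1$, and $D_{\alpha\beta}=1-\theta^{\dist}$ on all of $P_*\times P_*$.
With probability at least $1/\nu$, we have $\dist(c',b)=k-1$.
Thus $\E\,\theta^{\dist(c',b)}\ge\theta^{k-1}/\nu=2\theta^k$, and the expected cost drops by at least $\theta^k\ge\theta^\nu$.

Hence no draw increases the expected cost.
For each bad pair, at least one of the $\nu\,\#\A$ draws falls under the first or third case, possibly with the entries exchanged.
This proves 3).
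\end{IEEEproof}

\subsection{Descent that is uniform over all networks}
For $y\in\Y_\alpha$ and $y'\in\Y_\beta$, let $\mu_{ab}$ be the length of the interval
\begin{equation*}
I_{ab}=\{s\in[0,1)\mid q_y(s)=a,\ q_{y'}(s)=b\}.
\end{equation*}
Our link cost is
\begin{equation}\label{eq:phi}
\phi_{\alpha\beta}(y,y')=\sum_{(a,b)\text{ bad}}\mu_{ab}\Big(D_{\alpha\beta}(a,b)+\frac\gamma4(1-\mu_{ab})\Big).
\end{equation}
If the order of $P$ is extended to a linear order, the jumps of $q_y$ occur at partial sums of $v_y$.
Thus $\phi_{\alpha\beta}$ is continuous and piecewise quadratic in $(v_y,v_{y'})$.
It is also symmetric and shift-invariant.
With $K=2(\bar D+1)$ and the total mass $\mu_{\mathrm{bad}}$ of the bad pairs,
\begin{equation}\label{eq:bounds}
\tfrac12\mu_{\mathrm{bad}}\le\phi_{\alpha\beta}(y,y')\le\tfrac K2\mu_{\mathrm{bad}} .
\end{equation}
In particular, \eqref{eq:phi} vanishes if and only if $y=y'\in\M$, so it is a link cost.
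Each summand is $(\bar D+1)$-Lipschitz in $\mu_{ab}$, which gives
\begin{equation}\label{eq:philip}
|\phi_{\alpha\beta}(y,y')-\phi_{\alpha\beta}(\hat y,\hat y')|\le K\big(\delta(y,\hat y)+\delta(y',\hat y')\big).
\end{equation}

The next theorem takes the place of~\cite[Assm.~7]{KMA}.
The randomness in its proof only serves to show that a good candidate exists; the controller does not use it.

\begin{thm}\label{thm:descent}
Let Assumption~\ref{as:sets} and (a) hold, and use the link costs~\eqref{eq:phi}.
Put $c_0=\gamma^2/(48K^2)$ and $c_1=8L\nu$.
For every network, every $y\in\Y$, and every integer $n\ge2$, there is $\hat y\in\Y$ with
\begin{equation}\label{eq:descent}
\max_i\|\hat y_i-y_i\|\le\frac{c_1}n,\qquad W(\hat y)\le\Big(1-\frac{c_0}{n^2}\Big)W(y).
\end{equation}
\end{thm}
\begin{IEEEproof}
We apply two independent random operations, with the same random choices for all agents.
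We show that each link cost contracts in expectation.

\emph{Step 1: Resampling the levels.}
View $[0,1)$ as a circle and divide it into $n$ arcs of length $1/n$, with a uniformly random offset.
Draw one uniform point from each arc independently, and sort these points as $s_1\le\dots\le s_n$.
Define $\tilde y_i\in\Y_i$ by
\begin{equation*}
q_{\tilde y_i}(s)=q_{y_i}(s_k),\qquad s\in[\tfrac{k-1}n,\tfrac kn).
\end{equation*}
For such $s$ we have $|s-s_k|\le2/n$.
Hence $q_{\tilde y_i}$ differs from $q_{y_i}$ only within distance $2/n$ of one of the at most $\nu-1$ jumps of $q_{y_i}$, and
\begin{equation}\label{eq:move1}
\delta(\tilde y_i,y_i)\le4(\nu-1)/n .
\end{equation}

Fix a link $\{i,j\}$ and a pair $(a,b)$.
Its new mass is $\tilde\mu_{ab}=X/n$, where $X$ counts the points in $I_{ab}$.
Given the offset, $X$ is a sum of independent Bernoulli variables with total mean $l=n\mu_{ab}$.
We claim that
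\begin{equation}\label{eq:var}
\Var X\ge\tfrac13\,\Prob(0<X<n).
\end{equation}
Passing to the complementary arc replaces $X$ by $n-X$, so we may assume $l\le n/2$.
Rescale the circle to length $n$, and let $g(w)$ be the length of the overlap of $[w,w+1)$ with the given arc of length $l$.
Averaging the conditional variance over the offset yields $\Var X=\int_0^n g(1-g)\,\mathrm dw$.
Since $l+1\le n$, the graph of $g$ is a trapezoid with slopes $\pm1$, height $\min(l,1)$, and a plateau of length $|l-1|$.
Therefore $\Var X=1/3$ if $l\ge1$, and $\Var X=l-l^2+l^3/3\ge l/3$ if $l<1$.
As $\Prob(X\ge1)\le\min(l,1)$, we obtain~\eqref{eq:var}.

After resampling, call the link \emph{settled} if all bad pairs have mass zero, \emph{pure} if one bad pair has mass one, and \emph{mixed} otherwise.
A mixed link has a bad pair with $0<\tilde\mu_{ab}<1$.
Using $\E\tilde\mu_{ab}=\mu_{ab}$ and~\eqref{eq:var}, we get
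\begin{align}
\E\,\phi_{ij}(\tilde y_i,\tilde y_j)&=\phi_{ij}(y_i,y_j)-\frac\gamma4\sum_{(a,b)\text{ bad}}\Var\tilde\mu_{ab}\notag\\
&\le\phi_{ij}(y_i,y_j)-\frac{\gamma}{12n^2}\Prob(\text{mixed}).\label{eq:step1}
\end{align}

\emph{Step 2: Leaving the vertices.}
Let $\zeta=\gamma/(48Kn^2)$, and draw the maps of Lemma~\ref{lem:vertex}.
If $q_{\tilde y_i}$ is constant with value $a$, obtain $\hat y_i$ by moving the mass $\zeta$ from $a$ to $\chi_i(a)$.
Otherwise, let $\hat y_i=\tilde y_i$.
Then $\hat y_i\in\Y_i$ and $\delta(\hat y_i,\tilde y_i)\le\zeta\le1/n$.
Together with~\eqref{eq:move1} and~\eqref{eq:delta}, this gives the first inequality in~\eqref{eq:descent} for every outcome.

A settled link stays settled by Lemma~\ref{lem:vertex}, part 2).
By~\eqref{eq:philip}, the cost of a mixed link grows by at most $2K\zeta=\gamma/(24n^2)$.
For a pure link with the pair $(a,b)$, part 1) shows that the mass $\zeta$ moves to $(\chi_i(a),\chi_j(b))$.
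The terms with the factor $\gamma/4$ in~\eqref{eq:phi} then contribute at most $\gamma\zeta/2$.
By part 3), the expected cost of a pure link therefore drops by at least $\gamma\zeta/2$.

\emph{Step 3: Combination.}
Since $\gamma/(24n^2)\ge\gamma\zeta/2$, Step 2 and~\eqref{eq:step1} yield
\begin{equation*}
\E\,\phi_{ij}(\hat y_i,\hat y_j)\le\phi_{ij}(y_i,y_j)-\frac{\gamma\zeta}2\Prob(\text{not settled}).
\end{equation*}
By~\eqref{eq:bounds},
\begin{equation*}
\Prob(\text{not settled})\ge\E\tilde\mu_{\mathrm{bad}}=\mu_{\mathrm{bad}}\ge\frac2K\phi_{ij}(y_i,y_j).
\end{equation*}
As $\gamma\zeta/K=c_0/n^2$, summing over the links gives $\E W(\hat y)\le(1-c_0/n^2)W(y)$.
Some outcome is no larger than the mean.
\end{IEEEproof}

Close to agreement, a solution can be reached in a single small step.

\begin{lem}\label{lem:end}
In the setting of Theorem~\ref{thm:descent}, if $W(y)\le1/4$, then there is $\hat y\in\Y^{\mathrm c}$ with $\max_i\|\hat y_i-y_i\|\le c_1W(y)$.
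\end{lem}
\begin{IEEEproof}
By~\eqref{eq:bounds}, the levels at which some link has a bad pair have total measure at most $2W(y)\le1/2$.
At every other level, all $q_{y_i}$ coincide and lie in $P_\M$, because the graph is connected.
The distribution of this common value, conditional on such a level, defines a point $\bar y\in\M_\B$ with $\|v_{\bar y}-v_{y_i}\|_1\le4W(y)$.
Take $\hat y_i=\bar y$ and use~\eqref{eq:lip}.
\end{IEEEproof}

\section{Closed-loop guarantees}\label{sec:closed}
\subsection{Convergence and scalability}
By Theorem~\ref{thm:descent}, a step of size $\rho$ gains a fraction of order $\rho^2$ of the objective.
We choose the remaining costs so that such a step costs only $O(\rho^\omega)$ per agent.
For $\omega\ge2$, keep the terminal sets of Assumption~\ref{as:term} and let
\begin{equation}\label{eq:costs}
\ell_\alpha=\bar\ell_\alpha^{\,\omega/2},\quad V^\f_\alpha=(\bar V^\f_\alpha)^{\omega/2},\quad V^\Delta_\alpha(y,y')=\|y-y'\|^\omega .
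\end{equation}
Inequality~\eqref{eq:terminal} is preserved, since $s\mapsto s^{\omega/2}$ is increasing and superadditive.

\begin{lem}\label{lem:cand}
Let Assumptions~\ref{as:sets}--\ref{as:term} hold, and use~\eqref{eq:costs} with any horizon and any link costs.
For each $\bar d$ there are $C_1\ge1$ and $\rho_0>0$ such that the following holds on all networks of degree at most $\bar d$.
If $\hat y\in\Y$ and $\max_i\|\hat y_i-y_i^0(t)\|\le\rho\le\rho_0$, then
\begin{equation}\label{eq:cand}
\J(t)\le C_1\Lambda(t)+C_1m\rho^\omega+W(\hat y).
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $L_r>0$ be a Lipschitz constant of all $r_\alpha$, and let $\rho_0=c_{\mathrm b}/(2L_r)$.
Call agent $i$ \emph{near} if $\Lambda_i\le(c_{\mathrm b}/2)^\omega$.
A near agent satisfies
\begin{equation*}
\|x_i-r^x_i(\hat y_i)\|\le\Lambda_i^{1/\omega}+L_r\rho\le c_{\mathrm b}.
\end{equation*}
Let it choose the reference $\hat y_i$ and apply the input from~\eqref{eq:terminal} $N$ times.
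This is feasible, and its tracking cost and penalty add up to at most
\begin{equation*}
c_\f^{\omega/2}(\Lambda_i^{1/\omega}+L_r\rho)^\omega+(\Lambda_i^{1/\omega}+\rho)^\omega ,
\end{equation*}
which is bounded by a constant times $\Lambda_i+\rho^\omega$.

Every other agent keeps its optimal inputs and reference.
By compactness, its own costs and those of its at most $\bar d$ links are bounded by a constant, and hence by a constant times $\Lambda_i$.
The links between near agents cost at most $W(\hat y)$ in total.
The combined candidate is feasible, as there are no coupling constraints, and optimality gives~\eqref{eq:cand}.
\end{IEEEproof}

\begin{thm}\label{thm:rate}
Let Assumptions~\ref{as:sets}--\ref{as:term} and (a) hold.
Use the design~\eqref{eq:phi},~\eqref{eq:costs} with any $N\ge1$ and any $\omega>2$, and let
\begin{equation*}
\kappa=\frac{2\omega}{(\omega-1)(\omega-2)} .
\end{equation*}
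For each $\bar d$ there are $C,c>0$ such that the following holds on every network of degree at most $\bar d$, from every feasible initial condition.
\begin{enumerate}
\item For all $t\ge0$, $\J(t)/m\le C(1+t)^{-(\omega-2)/2}$.
\item There are $y^\infty\in\M_\B$ and $t_m\le Cm^\kappa$ such that, for all $i$ and $t\ge t_m$,
\begin{equation*}
\|(x_i(t),u_i(t))-r_i(S^ty^\infty)\|\le Ce^{-c(t-t_m)} .
\end{equation*}
\item Let $y^*\in\M_\B$, and let $\varepsilon>0$ be sufficiently small, depending on $m$.
If $\|x_i(0)-r_i^x(y^*)\|\le\varepsilon$ and $\|y_i^\pr(0)-y^*\|\le\varepsilon$ for all $i$, then, for all $i$ and $t\ge0$,
\begin{equation*}
\|(x_i(t),u_i(t))-r_i(S^ty^*)\|\le Cm^{1/\omega}\varepsilon .
\end{equation*}
\end{enumerate}
\end{thm}
\begin{IEEEproof}
The constants $C$ and $c$ may change from line to line, but depend on the network only through $\bar d$.
By compactness, $j(t)=\J(t)/m\le C$.

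Let $n\ge n_0=\max(2,\lceil c_1/\rho_0\rceil)$.
Insert the candidate of Theorem~\ref{thm:descent} into~\eqref{eq:cand} and use $W(y^0(t))\le\J(t)$.
After division by $m$, we obtain
\begin{equation*}
C_1\Lambda(t)/m\ge n^{-2}\big(c_0j(t)-C_1c_1^\omega n^{2-\omega}\big).
\end{equation*}
If $j(t)>0$, take the least $n\ge n_0$ with $C_1c_1^\omega n^{2-\omega}\le c_0j(t)/2$.
Since $j$ is bounded, $n\le Cj(t)^{-1/(\omega-2)}$.
With $\sigma=2/(\omega-2)$, inequality~\eqref{eq:decrease} gives
\begin{equation*}
j(t+1)\le j(t)\big(1-c\,j(t)^\sigma\big).
\end{equation*}
By Bernoulli's inequality, $j(t+1)^{-\sigma}\ge j(t)^{-\sigma}+c\sigma$ as long as $j(t+1)>0$.
This proves 1).

Next, choose $c_2\in(0,1/4]$ with $c_1c_2\le\rho_0$ and $C_1c_1^\omega c_2^{\omega-1}\le1/2$.
Suppose that
\begin{equation}\label{eq:threshold}
\J(t)\le c_2\,m^{-1/(\omega-1)} .
\end{equation}
Lemma~\ref{lem:end} and~\eqref{eq:cand} with $\rho=c_1\J(t)$ give $\J(t)\le C_1\Lambda(t)+\J(t)/2$.
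Hence
\begin{equation}\label{eq:geo}
\J(t+1)\le\Big(1-\frac1{2C_1}\Big)\J(t).
\end{equation}
By 1), condition~\eqref{eq:threshold} holds from some time $t_m\le Cm^\kappa$ on.
By~\eqref{eq:z} and~\eqref{eq:costs}, both $\|z_i(t)-z_i(t-1)\|$ and $\|(x_i(t),u_i(t))-r_i(S^tz_i(t))\|$ are at most $\J(t)^{1/\omega}$.
Thus $z(t)$ converges geometrically.
Its limit is a zero of $W$, so it has the form $(y^\infty,\dots,y^\infty)$ with $y^\infty\in\M_\B$.
As $r_i$ is Lipschitz, 2) follows.

For 3), let all agents choose $y^*$ at $t=0$ and apply the inputs from~\eqref{eq:terminal}.
This shows $\J(0)\le Cm\varepsilon^\omega$ if $\varepsilon\le c_{\mathrm b}$.
For small $\varepsilon$, condition~\eqref{eq:threshold} holds at $t=0$.
Then~\eqref{eq:geo} gives $\sum_{t\ge0}\J(t)^{1/\omega}\le Cm^{1/\omega}\varepsilon$, which bounds both the drift of $z_i$ and the tracking error.
\end{IEEEproof}

The design does not depend on $\bar d$, so the task is achieved on every network.
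By part 3), every solution is stable, and none is prescribed.
Moreover, $\kappa=4/3$ for $\omega=4$, and $\kappa\to0$ as $\omega\to\infty$.

\begin{rem}
For the costs~\eqref{eq:costs}, the exponent $\kappa$ has the right order in $1/\omega$.
Consider a path of an even number $m$ of identical agents, whose two halves start on two solutions at distance $\rho>0$.
Then $\J(0)$ is bounded independently of $m$.
If all references are within $\rho/2$ of each other at time $t$, at least $m/2$ of the $z_i$ have moved by $\rho/4$ or more.
By~\eqref{eq:decrease} and H\"older's inequality, $\frac m2(\rho/4)^\omega(t+1)^{1-\omega}\le\J(0)$.
Hence $t+1\ge c\,m^{1/(\omega-1)}$.
\end{rem}

\subsection{Quadratic tracking costs}
In the narrow-passage example of~\cite{KMA}, nearly linear costs with unequal weights break a tie between two agents.
The same principle lets us keep quadratic tracking costs, at the price of a rate that depends on the network.

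Let $\rk a$ be the number of elements of $P$ below $a$.
Put $D^0_{\alpha\beta}=0$ on good pairs, and on bad pairs put
\begin{equation*}
D^0_{\alpha\beta}(a,b)=D_{\alpha\beta}(a,b)+\frac{\gamma}{4\nu}(\rk a+\rk b).
\end{equation*}
Given link weights $w_{ij}\in[1,2]$, we use the objective
\begin{equation}\label{eq:W0}
W(y)=\sum_{\{i,j\}\in\mathcal{E}}w_{ij}\int_0^1D^0_{ij}(q_{y_i}(s),q_{y_j}(s))\,\mathrm ds .
\end{equation}

\begin{thm}\label{thm:quadratic}
Let Assumptions~\ref{as:sets}--\ref{as:term} and (a) hold.
Consider any network whose weights are linearly independent over $\mathbb{Q}$; this holds almost surely if each link draws its weight independently and uniformly.
Use~\eqref{eq:W0}, the costs~\eqref{eq:costs} with $\omega=2$, and any $N\ge1$.
Then, from every feasible initial condition, there is $y^\infty\in\M_\B$ such that $(x_i(t),u_i(t))-r_i(S^ty^\infty)\to0$ exponentially for all $i$.
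\end{thm}
\begin{IEEEproof}
Order $\prod_iP_i$ componentwise, and put $U(A)=\sum_{\{i,j\}\in\mathcal{E}}w_{ij}D^0_{ij}(A_i,A_j)$ for $A\in\prod_iP_i$.
Zero is a value of $U$.
Let $\sigma_0>0$ be a lower bound on all positive differences between values of $U$.
We need two facts.

First, if $U(A)>0$, there is a comparable $A'$ with $U(A')\le U(A)-\sigma_0$.
Indeed, $0\le D^0-D\le\gamma/2$, so the maps of Lemma~\ref{lem:vertex} strictly lower $U$ in expectation.
Every outcome is comparable with $A$ by part 1) of that lemma.

Second, if $A\ne A'$ are comparable and $U(A)=U(A')$, then $U(A)=0$.
Since $D^0$ is rational, each link has the same value of $D^0$ in $A$ and in $A'$.
All values of $D$ are integer multiples of $\theta^\nu>\gamma/2$, and $\rk$ is strictly increasing.
Hence each link is either good in both tuples or has the same pair in both.
If $A_i\ne A_i'$, all links of agent $i$ are therefore good in both, and the entries of all adjacent agents differ as well.
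As the graph is connected, all links are good.

We now show that for all $y\in\Y$ and $\zeta\in[0,1]$ there is $\hat y\in\Y$ with
\begin{equation}\label{eq:slope}
\max_i\|\hat y_i-y_i\|\le2L\zeta,\quad W(\hat y)\le\max(W(y)-\sigma_0\zeta,0).
\end{equation}
The distribution of $(q_{y_i}(s))_i$ for uniform $s$ is supported on a chain, and $W(y)$ is the mean of $U$ under it.
Conversely, every distribution on a chain arises from a point of $\Y$.
By~\eqref{eq:lip}, it suffices to move a mass of at most $\zeta$.
Let $A$ minimize $U$ on the support, and let $\eta$ be the mass of the tuples with a larger value.
If $\eta\ge\zeta$, move the mass $\zeta$ from these tuples to $A$.
If $\eta<\zeta$ and $U(A)=0$, move all of their mass to $A$.
If $\eta<\zeta$ and $U(A)>0$, then $A$ has mass $1-\eta$ by the second fact.
In this case, put the mass $1-\zeta$ on $A$ and the mass $\zeta$ on the tuple $A'$ of the first fact.
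This proves~\eqref{eq:slope}.

The proofs of Lemmas~\ref{lem:basic} and~\ref{lem:cand} apply unchanged to~\eqref{eq:W0}.
Since $\J$ is bounded, there is $c\in(0,1/\sigma_0]$, depending on the network, such that $\zeta=c\J(t)$ satisfies $\zeta\le1$, $2L\zeta\le\rho_0$, and $4C_1mL^2\zeta\le\sigma_0/2$ for all $t$.
Then~\eqref{eq:cand} and~\eqref{eq:slope} give $C_1\Lambda(t)\ge\sigma_0c\J(t)/2$.
So $\J(t)$ decays geometrically, and we conclude as in Theorem~\ref{thm:rate}.
\end{IEEEproof}

Taking $\zeta$ proportional to $W(y)$ in~\eqref{eq:slope} also shows that~\eqref{eq:W0} satisfies the descent condition~\cite[Assm.~7]{KMA} with exponent two, where the function $\psi$ of that condition is a multiple of $W$.

\section{Necessary conditions}\label{sec:nec}
\subsection{Connectedness}
If the solutions fall into separate pieces, two large teams can be locked in different ones.
The proof uses only networks of degree at most five.

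\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
If (a) holds, then (b) follows from Theorem~\ref{thm:descent} with $n\to\infty$, and (c) follows from Theorem~\ref{thm:rate}.

Suppose that (a) fails.
If some $\M_\B$ is empty, then (b) and (c) fail on every network with the types $\B$.
Otherwise, some $\M_\B$ is the union of two nonempty compact sets $\M^1$ and $\M^2$ at a distance $4\rho>0$.
Fix any link costs.

A \emph{module} is a path with one agent of each type in $\B$, in a fixed order.
Its first agent is its \emph{head}.
Form two $n\times n$ grids of modules, $n\ge2$, in which adjacent heads are linked, and join the grids by one link between two corner heads.
Let $z^\circ$ assign a fixed point of $\M^1$ to all agents of the first grid and a fixed point of $\M^2$ to all others.
Then $w_0=W(z^\circ)$ does not depend on $n$.

Call a module \emph{clean} if every link that meets it costs less than $\eta$.
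By compactness, there is $\eta>0$, independent of $n$, such that the head of a clean module is within $\rho$ of $\M_\B$ and of all adjacent heads.
We label a clean module $1$ or $2$, according to which of $\M^1,\M^2$ is within $\rho$ of its head.
Two clean modules whose heads are within $\rho$ of each other have the same label.

Let $n_1=2w_0/\eta$ and $n>3n_1$.
If $W(z)\le w_0$, at most $n_1$ modules are not clean.
Each grid then has a clean row and a clean column, along which the label is constant.
Since every row meets that column, all clean rows of a grid have the same label, which we call the label of the grid.

Now suppose that $W(z),W(z')\le w_0$, and that $\|z_i-z_i'\|\le\rho$ for all but at most $n_1$ agents.
In each grid, some row is clean for both $z$ and $z'$ and contains no exceptional agent.
Hence $z$ and $z'$ give each grid the same label.

Let $\Omega$ be the set of all $z\in\Y$ with $W(z)\le w_0$ whose grids have the labels $1$ and $2$.
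It contains $z^\circ$ and no point of $\Y^{\mathrm c}$.
By the previous paragraph, it is open and closed in the compact set $\{W\le w_0\}$.
A minimizer of $W$ on $\Omega$ is thus a local minimizer on $\Y$ with a positive value, so (b) fails.

Finally, fix any design with these link costs.
Before choosing $n$, decrease $\eta$ so that $V^\Delta_\alpha(y,y')<\eta$ implies $\|y-y'\|\le\rho$.
Start with $y^\pr(0)=z^\circ$ and $x_i(0)=r_i^x(z_i^\circ)$.
By Lemma~\ref{lem:basic}, $\J(t)\le w_0$ for all $t$.
Thus $W(z(t))\le w_0$, and by~\eqref{eq:z} at most $n_1$ agents have $\|z_i(t)-z_i(t-1)\|>\rho$.
By induction, $z(t)\in\Omega$ for all $t$.
So $W(y^0(t))\ge\min_\Omega W>0$, and (c) fails.
\end{IEEEproof}

\begin{rem}
In~\cite{KMA}, the penalty $V^\Delta$ is left out of the first optimization problem.
This does not affect convergence in Theorems~\ref{thm:rate} and~\ref{thm:quadratic}, which then apply from $t=1$.
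The last part of the proof above does use the penalty at $t=0$, as when two running teams are connected without a restart.
If the maps $r^x_\alpha$ are injective, the stage cost serves the same purpose.
\end{rem}

A designer may be willing to give up some solutions.
Theorem~\ref{thm:main} also determines when this helps.

\begin{cor}\label{cor:sub}
Let Assumptions~\ref{as:sets}--\ref{as:term} hold.
Some compact, semialgebraic, shift-invariant subtask $\M'\subseteq\M$ satisfies (c) if and only if some $y\in\M_\A$ lies in the same connected component of $\M_\A$ as $Sy$.
\end{cor}
\begin{IEEEproof}
If $\M'$ satisfies (c), then $\M'\cap\M_\A$ is nonempty, connected, and shift-invariant.
Conversely, let $\M'$ be a component of $\M_\A$ that contains $y$ and $Sy$.
It is compact, semialgebraic, and shift-invariant, and $\M'_\B=\M'$ for all $\B$.
\end{IEEEproof}

\subsection{Nonsmooth link costs}
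The cost~\eqref{eq:phi} has a kink at agreement.
For tasks with a well-defined phase, this cannot be avoided.
The following argument adapts the obstruction of~\cite{Markdahl2021} for gradient flows to globally optimal MPC.

\begin{prop}\label{prop:smooth}
Let Assumptions~\ref{as:sets} and~\ref{as:ref} and (a) hold.
Suppose that, for some type $\alpha$, some $\xi\in\R^p$, and some integer $0<k<T$, the Fourier coefficient
\begin{equation*}
F(y)=\sum_{\tau=0}^{T-1}e^{-2\pi\mathrm ik\tau/T}\,\xi^\top y[\tau]
\end{equation*}
has no zero on $\M_{\{\alpha\}}$.
Consider any design with $\phi_{\alpha\alpha}(y,y')=o(\|y-y'\|)$ uniformly for $y,y'\in\M_{\{\alpha\}}$.
Then, on every sufficiently long ring of agents of type $\alpha$, there is a feasible initial condition from which the task is not achieved.
\end{prop}
\begin{IEEEproof}
By Lemma~\ref{lem:tri}, a Lipschitz path in $\M_{\{\alpha\}}$ joins some $y$ to $Sy$.
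Its $T$ shifts form a closed loop.
Since $F\circ S=e^{2\pi\mathrm ik/T}F$, the winding number of $F$ along this loop is congruent to $k$ modulo $T$, and hence nonzero.
Start the agents on the references at $m$ equally spaced parameter values of the loop.
By Lemma~\ref{lem:basic}, $\J(t)\le m\cdot o(1/m)$ for all $t$.

For large $m$, all link costs and penalties are therefore uniformly small.
By compactness, the numbers $F(z_i(t))$ are nonzero, and their arguments change by less than $\pi/2$ when $i$ or $t$ increases by one.
The four changes around each unit square in $(i,t)$ add up to a multiple of $2\pi$, which must be zero.
Thus
\begin{equation*}
\sum_{i=1}^m\operatorname{Arg}\frac{F(z_{i+1}(t))}{F(z_i(t))},\qquad z_{m+1}=z_1,
\end{equation*}
keeps the nonzero value it has at $t=-1$.
It would tend to zero if $W(y^0(t))\to0$.
\end{IEEEproof}

In particular, quadratic and pseudo-Huber link costs fail for such tasks, whatever horizon and weights are fixed in advance.

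\section{Examples}
\subsection{A given waveform with an open phase}
Let $\M=\{\bar y,S\bar y,\dots,S^{T-1}\bar y\}$ for a nonconstant $\bar y$ that all types can follow.
No solution is connected to its own shift.
By Corollary~\ref{cor:sub}, no plug-and-play design achieves this task or any subtask on all networks.
If $\M$ is enlarged by an admissible semialgebraic path from $\bar y$ to $S\bar y$ and the shifts of this path, then (a) holds and Theorem~\ref{thm:rate} applies.

\subsection{Agreeing on a circle}
The following task is modelled on the circular flight in~\cite{KMA}.
Consider discrete-time double integrators in $\R^p$, $p\in\{2,3\}$, whose output is the position relative to a fixed station of the agent.
For $T\ge3$, use the references
\begin{equation*}
y[\tau]=y_{\mathrm c}+\varrho\Big(e_1\cos\frac{2\pi\tau}T+e_2\sin\frac{2\pi\tau}T\Big),
\end{equation*}
where $y_{\mathrm c}$ lies in a box and $(e_1,e_2)$ is orthonormal.
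Type $\alpha$ admits the radii $\varrho\in[0,\varrho_\alpha]$, which includes standing still.
The task demands $\varrho\in[\varrho_0,\max_\alpha\varrho_\alpha]$, where $0<\varrho_0\le\min_\alpha\varrho_\alpha$.
If the references lie strictly inside the constraints, Assumptions~\ref{as:sets}--\ref{as:term} hold with a linear-quadratic terminal controller.

Each set $\M_\B$ is homeomorphic to the product of a box, an interval, and the set of orthonormal pairs in $\R^p$.
For $p=3$, it is connected.
One design then makes any network, even when started at rest, agree on the centre, radius, plane, sense of rotation, and phase.
For $p=2$, the two senses of rotation form separate components, and no such design exists.
Fixing the sense of rotation restores (a), but Proposition~\ref{prop:smooth} then rules out smooth link costs.

\section{Conclusion}
A task that excludes standing still cannot be encoded by a convex, shift-invariant cooperation objective on a convex reference set.
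For synchronization without coupling constraints, under Assumptions~\ref{as:sets}--\ref{as:term}, we showed that connectedness is the right substitute for convexity.
Nonempty, connected solution sets are necessary and sufficient for one design of the scheme to work on every network.
On graphs of bounded degree, the resulting closed loop reduces the cost per agent at a rate that does not depend on the size of the network.

The results concern the existence and the closed-loop behaviour of a design, and not its computational cost.
The triangulation may be large, the constants deteriorate quickly with its size, and the nonconvex problem~\eqref{eq:mpc} is assumed to be solved globally.
The necessity statements apply to designs in the sense of Definition~\ref{def:design}; they do not exclude other mechanisms, such as electing a leader.
Coupling constraints, tasks other than synchronization, and solvers with a bounded number of communication rounds are not covered here.

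\appendix[Proof of Lemma~\ref{lem:tri}]
We use the following theorem of Paw{\l}ucki~\cite{Pawlucki2024}; see~\cite{OS2017} for an earlier semialgebraic version.
Let $E$ be a compact set, definable in an o-minimal structure, and let finitely many definable subsets of $E$ be given.
Then there are a finite simplicial complex $\mathcal{T}$ and a definable homeomorphism $g:|\mathcal{T}|\to E$ that extends to a $C^1$ map on a neighbourhood of $|\mathcal{T}|$, such that each given subset is a union of images of open simplices.
It remains to make the triangulation compatible with the shift.

Let $\Gamma$ be the group of all permutations of the $pT$ coordinates, which contains $S$.
Let $\mathcal{C}=\{w\in\R^{pT}\mid w_1\le\dots\le w_{pT}\}$.
Every orbit of $\Gamma$ meets $\mathcal{C}$ exactly once, and the stabilizer of $w\in\mathcal{C}$ depends only on which walls $\{w_k=w_{k+1}\}$ contain $w$.
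Apply the theorem to $E=\mathcal{C}\cap\bigcup_{G\in\Gamma}G\mathcal{U}$ and to its intersections with the walls and with all sets $G\Y_\alpha$ and $G\M$.

Call the sets $G\,g(\Delta^\circ)$ \emph{cells}, where $G\in\Gamma$ and $\Delta^\circ$ is an open simplex of $\mathcal{T}$.
If two cells meet, they come from the same simplex $\Delta$, and their two permutations agree at a point of $g(\Delta^\circ)$.
The stabilizer is constant on $g(\Delta^\circ)$, so the permutations agree on all of $g(\Delta)$.
Hence distinct cells are disjoint.
The closure of each cell has a unique parametrization $G\circ g|_\Delta$, whose restrictions to the faces of $\Delta$ parametrize the cells in its boundary.
Each of the sets $\mathcal{U}$, $\Y_\alpha$, and $\M$ is a closed union of cells.
Let $P$, $P_\alpha$, and $P_\M$ be the corresponding sets of cells, ordered by inclusion of closures.
The shift acts on $P$ as an order automorphism.

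A chain of cells corresponds to a chain of faces of one simplex $\Delta$.
Map a probability vector on this chain to the image, under $G\circ g$, of the corresponding convex combination of the barycentres of these faces.
This is the barycentric subdivision.
It defines a homeomorphism $\Sigma(P)\to\mathcal{U}$ that commutes with the shift and identifies $\Sigma(P_\alpha)$ with $\Y_\alpha$ and $\Sigma(P_\M)$ with $\M$.

Since $g$ is $C^1$, this homeomorphism is Lipschitz on each of the finitely many simplices of $\Sigma(P)$.
Let $v,v'\in\Sigma(P)$.
If $\|v-v'\|_1<2$, their normalized entrywise minimum shares a simplex with each of them and is at distance at most $\|v-v'\|_1$ from each.
If $\|v-v'\|_1=2$, we use that $\mathcal{U}$ is bounded.
Together, these two cases give~\eqref{eq:lip}.\hfill$\blacksquare$

\end{document}
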